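\documentclass[technote,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{On the Universal Consistency of Overfitting with Kernel Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel activation functions (KAFs) let every neuron learn its own nonlinearity, which makes it easy for a network to memorize noisy labels. We prove that memorization is harmless whenever it is achieved with nearly minimal activation norm. Our main result bounds the excess risk in terms of the training error and of this norm, which enters with the optimal constant one. The bound holds for every data distribution with bounded labels, uniformly over the weights, the bandwidth and the width of the last hidden layer. It implies that minimum-norm and maximum-margin KAF networks of any fixed depth, with all weights learned, converge almost surely to the Bayes risk. This is true in every dimension and for every non-atomic input distribution, with no tuning. For shallow networks with bounded weights we also locate, up to logarithms, a threshold $\gamma H^2\approx n^2$ linking inverse bandwidth, width and sample size. Above it, stochastic gradient descent on the activations can be run forever and remain consistent. Below it, every network with polynomially bounded parameters that fits the noisy data is inconsistent.
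\end{abstract}

\begin{IEEEkeywords}
Benign overfitting, universal consistency, kernel activation functions, maximum margin, stochastic gradient descent.
\end{IEEEkeywords}

\section{Introduction}

Neural networks can fit arbitrary labels and still predict well on real data \cite{zhang17}. The strongest form of this phenomenon is \emph{benign overfitting} \cite{bllt}: the model fits noisy labels exactly, yet its risk tends to the Bayes risk. It has been established for some networks when the input dimension grows with the sample size \cite{frei}. In fixed dimension, the results for standard models are mostly negative. Minimum-norm interpolation is inconsistent for common kernels \cite{rz,bbp}, for the neural tangent kernel of ReLU networks \cite{haas}, and for univariate ReLU networks \cite{joshi}. So is margin maximization for the latter \cite{kys}.

The known consistent interpolators in fixed dimension are built for the purpose. They include local averages with singular kernels \cite{dgk,brt} and explicitly constructed networks \cite{ms}. Closest to us, Haas et al.\ \cite{haas} add a narrow spike to a smooth kernel, tune its height and width to the sample size, and translate it into an activation function for wide networks in the kernel regime. They leave feature learning open.

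Kernel activation functions (KAFs) \cite{kaf} raise a different question, since their shape is learned from the data. Cirillo et al.\ \cite{cirillo} asked whether this flexibility causes overfitting. Using the stability theory of \cite{hrs}, they bounded the generalization gap after finitely many steps of stochastic gradient descent (SGD), and proposed the guideline $\gamma H^2\ge1$ for the inverse bandwidth $\gamma$ and the width $H$. Norm-based bounds on the gap are also available for related models \cite{kan}. However, once a network fits noisy labels its gap is at least the Bayes risk. A bound that loses even a constant factor cannot then prove consistency. Bounds with the exact constant were obtained for linear and single-index models with Gaussian inputs \cite{kzss,zkss,zdks}, and they can fail for other distributions \cite{zdks}.

\subsubsection*{Contributions of the paper}
We prove a bound with the exact constant for KAF networks of any fixed depth, with no assumption on the input distribution (Theorem~\ref{th:main}). It says that memorizing $n$ labels with Bayes risk $R^*$ costs activation norm $\sqrt{nR^*}$, and that \emph{every} network paying only this price is nearly Bayes optimal. Consequently, minimum-norm and maximum-margin KAF networks are strongly consistent for all non-atomic input distributions (Corollary~\ref{cor}). Their features are learned, and no hyper-parameter depends on $n$. We then turn to networks of given width with bounded weights. Here benign overfitting is governed by the product $\gamma H^2$ singled out in \cite{cirillo}, but the critical value is $n^2$, up to logarithms (Theorems~\ref{th:sgd} and~\ref{th:low}).

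Several of our tools have a history. We use the growth of the minimum norm along the sample \cite{ll,lr} with an online-to-batch martingale \cite{ccg}, Maurey sampling after a projection \cite{mak}, and perceptron-based covers \cite{tz}. The idea that averaging many interpolating units confines the noise appears in \cite{wyner}. The main new steps are the passage from the exact minimizer to all near-minimizers, and from one kernel to arbitrarily many learned neurons, with no loss in the constant.

\subsubsection*{Organization of the paper}
Sections~\ref{sec:pre} and~\ref{sec:kaf} set up the learning problem and the model. Section~\ref{sec:gen} states the results. The main theorem is proved in Section~\ref{sec:proof} and the other results in Section~\ref{sec:rest}. Section~\ref{sec:con} discusses limitations.

\section{Preliminaries}
\label{sec:pre}

Let $S=\{(x_i,y_i)\}_{i=1}^n$ be drawn i.i.d.\ from a distribution $p$ on $\R^m\times[-1,1]$. We write
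\[
f^*(x)\triangleq\E[y\mid x],\qquad \xi_i\triangleq y_i-f^*(x_i),\qquad R^*\triangleq\E\,\xi_1^2 .
\]
The Euclidean norm is $|\cdot|$, and $\clip$ is the projection of $\R$ onto $[-1,1]$.

\begin{definition}
The expected and empirical risks of a function $f$ are
\[
R(f)\triangleq\E\,(y-\clip f(x))^2,\qquad
R_S(f)\triangleq\frac1n\sum_{i=1}^n\operatorname{dist}\big(f(x_i),\clip^{-1}(y_i)\big)^2 .
\]
\end{definition}

The training loss is thus the squared loss when $|y|<1$, and the squared hinge loss $(1-yf(x))_+^2$ when $y=\pm1$. It never exceeds the squared loss. In particular, $R_S(f)=0$ both for interpolants and for binary classifiers with $y_if(x_i)\ge1$ for all $i$. We have $R(f)-R^*=\E(\clip f(x)-f^*(x))^2$. For binary labels, the error probability of $\operatorname{sign}f$ exceeds the Bayes error by at most $\sqrt{R(f)-R^*}$.

Besides the inequalities of Hoeffding, Azuma and McDiarmid, we use the following known facts.\footnote{We omit measurability checks, which are routine for the continuously parameterized classes considered here.}
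\begin{enumerate}
\item[F1)] A family of subsets of an $N$-point set with VC dimension at most $V$ has at most $(N+1)^V$ members. For $0<\varepsilon\le1$, it has a subfamily of size at most $e(V+1)(2e/\varepsilon)^V$ that approximates every member up to $\varepsilon N$ points \cite{haussler,ab}.
\item[F2)] Given a VC family of sets, with probability tending to one each member $A$ contains at most $2n\,p(A)+C\log n$ of the $x_i$, where $C$ depends only on the VC dimension \cite{ab}.
\item[F3)] Let $\mathcal L$ be a linear space of functions, and let $[h]$ be the truncation of $h$ to $[-2,2]$. Then $\E\sup_{h\in\mathcal L}\frac1n\sum_i\xi_i[h](x_i)\le C\sqrt{\dim\mathcal L/n}$ with $C$ absolute. This is the entropy integral bound for VC-subgraph classes \cite{vw}.
\item[F4)] Let $X_1,\dots,X_H$ be i.i.d.\ positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $L$. Then $\frac1H\sum_jX_j\succeq(1-\varepsilon)I$ with probability at least $1-ne^{-\varepsilon^2H/(2L)}$ \cite{tropp}.
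\item[F5)] One-hidden-layer networks with a bounded non-constant activation are dense in $L^2(\nu)$ for every finite measure $\nu$ on a Euclidean space \cite{hornik}.
\item[F6)] A function that is analytic and bounded by $B$ on the strip $|\operatorname{Im}z|\le\tau$ is within $2B\tau^{-1}(1+\tau)^{-k}$ of a polynomial of degree $k$ on $[-1,1]$ \cite[Thm.~8.2]{tref}.
\end{enumerate}

\section{Kernel activation functions}
\label{sec:kaf}

A KAF with dictionary $d_1,\dots,d_D$ and mixing coefficients $\alpha_1,\dots,\alpha_D$ is the function
\[
a(s)=\sum_{k=1}^D\alpha_k\,\kappa(s,d_k),\qquad \kappa(s,s')=e^{-\gamma(s-s')^2}.
\]
It belongs to the reproducing kernel Hilbert space $\mathcal H_\gamma$ of $\kappa$, with $\|a\|_{\mathcal H_\gamma}^2=\sum_{k,l}\alpha_k\alpha_l\kappa(d_k,d_l)$.

Consider a feedforward network with $Q\ge2$ layers, KAFs in the hidden layers, and a scalar linear output without bias. We fix the architecture below the last hidden layer, namely its depth, widths and dictionary sizes. Let $\mathcal G$ be the set of functions that can be the pre-activation of a neuron in the last hidden layer, as all parameters vary without constraint. For $Q=2$, these are the affine functions.

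\begin{definition}
A \textbf{Kafnet} and its \textbf{activation norm} are
\[
f(x)=\sum_{j=1}^Ha_j(g_j(x)),\qquad \|f\|\triangleq\sum_{j=1}^H\|a_j\|_{\mathcal H_\gamma},
\]
where $H\ge1$, $\gamma>0$, $g_j\in\mathcal G$ and $a_j\in\mathcal H_\gamma$ are arbitrary.
\end{definition}

The output weights are absorbed into the $a_j$. If they are kept separate, $2\|f\|$ is the penalty induced by squared-norm regularization of the output weights and of the activations. We allow all of $\mathcal H_\gamma$ for convenience. Expansions over finer and finer uniform dictionaries form a dense subspace, which remains dense under finitely many interpolation constraints. The infima considered below are therefore the same for finite dictionaries.

We use only two properties of $\mathcal G$. It is closed under positive scaling, and the families
\[
\big\{\{x:g(x)>s\}:g\in\mathcal G,\ s\in\R\big\},\qquad
\big\{\{(x,x',s):g(x)-g(x')>s\}:g\in\mathcal G\big\}
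\]
have VC dimension at most some finite $V\ge1$. For $Q=2$ one can take $V=m+1$. In general $V$ is finite because the families are definable by arithmetic operations and exponentials \cite{macson}.

\section{Generalization properties of overfitted Kafnets}
\label{sec:gen}

We collect the statements here and defer all proofs. Define
\[
J(f)\triangleq\sqrt{R_S(f)}+\frac{\|f\|}{\sqrt n}.
\]

\begin{theorem}[The price of memorization]
\label{th:main}
There is an absolute constant $c>0$ such that the following holds for every $p$ and every $n\ge n_0(V)$. With probability at least $1-e^{-\sqrt n}$, all Kafnets satisfy
\begin{equation}
R^*+c\,\big(R(f)-R^*\big)^5\le J(f)^2+n^{-1/(100V)}.
\label{eq:main}
\end{equation}
\end{theorem}

The bounds for Gaussian data in \cite{zkss,zdks} have the form $R(f)\le J(f)^2+o(1)$. That form cannot hold uniformly over distributions. Let $y=0$, let $x$ be uniform on $n/4$ points of the line, and let $f$ equal $1$ on the unobserved points and $0$ on the observed ones. One neuron with a large weight does this with $\|f\|^2\approx e^{-4}n/4$, so that $R(f)\approx e^{-4}\approx4J(f)^2$. Inequality \eqref{eq:main} keeps the exact constant in the comparison with $R^*$, which is where consistency needs it.

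\begin{corollary}[Universal consistency]
\label{cor}
Assume that the law of $x$ has no atoms, and that the lower layers can compute an injective map. Fix any $\gamma>0$, and let $N_n$ be the infimum of $\|f\|$ over Kafnets with $f(x_i)=y_i$ for all $i$. Then $N_n^2/n\to R^*$ almost surely. Moreover, $R(f_n)\to R^*$ almost surely for any Kafnets $f_n$ satisfying either of these conditions:
\begin{enumerate}
\item $R_S(f_n)=0$ and $\|f_n\|\le N_n+o(\sqrt n)$;
\item $f_n$ minimizes $R_S(f)+\lambda_n\|f\|^2$ up to a factor $1+o(1)$, where $\lambda_n>0$ tends to zero at any speed.
\end{enumerate}
\end{corollary}

Condition 1) covers minimum-norm interpolants and maximum-margin classifiers, exact or approximate. The limit of $N_n^2/n$ shows that the coefficient of $\|f\|$ in \eqref{eq:main} cannot be lowered.

The injectivity assumption is void for $Q=2$. It holds at any depth if the lower layers have at least $2m$ neurons each. Indeed, $(e^{-\gamma s^2},e^{-\gamma(s-1)^2})$ determines $s$, and $e^{-\gamma s^2}$ is injective for $s>0$.

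Corollary~\ref{cor} leaves the weights unbounded. The next two results concern $Q=2$ and $g_j(x)=w_j\cdot x+b_j$ with $|w_j|\le1$. In both, $p$ is fixed, $x$ lies in the unit ball, and $\gamma$ and $H$ depend on $n$.

\begin{theorem}[SGD without early stopping]
\label{th:sgd}
Let $m\ge3$ and let $x$ have a bounded density. Draw the $w_j$ independently and uniformly from the unit sphere, set $b_j=0$, and assume that:
\begin{enumerate}
\item $\gamma H^2/(n^2\log^2n)\to\infty$;
\item $\gamma/(n^{4/m}\log n)\to\infty$ and $\gamma\le n^2/\log^2n$;
\item the dictionary is $\Delta\mathbb Z\cap[-2,2]$, with $\gamma\Delta^2\le1/\log n$.
\end{enumerate}
Train the mixing coefficients from zero by SGD, with one uniformly drawn example per step and a positive constant step size of at most $\Delta\sqrt\gamma/(2nH)$. Let $f_T$ be the network after $T$ steps. For the loss $\frac12(y-f)^2$, set $f_\infty=\lim_Tf_T$. For binary labels and the cross-entropy $\log(1+e^{-yf})$, set $f_\infty=\lim_Tf_T/\log T$.

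In both cases, with probability tending to one the limit exists and $R_S(f_\infty)=0$. Moreover, $R(f_\infty)\to R^*$ in probability.
\end{theorem}

\begin{theorem}[Necessity of a large $\gamma H^2$]
\label{th:low}
Assume that $R^*>0$, that $\gamma/\log n\to\infty$, and that $\gamma H^2\in\mathcal O(n^2/\log n)$. For each $A>0$ there is $c_0>0$ such that, with probability tending to one, every such Kafnet with $\|f\|\le n^A$ and $R_S(f)=0$ has $R(f)\ge R^*+c_0$.
\end{theorem}

Since $\|a\|_{\mathcal H_\gamma}\le\sum_k|\alpha_k|$, Theorem~\ref{th:low} covers all networks with polynomially bounded dictionary size and coefficients, however they are trained. For $\log^3n\le H\le n^{1/4}$, the conditions of Theorem~\ref{th:sgd} are compatible, and its lower bound on $\gamma$ in 2) follows from 1). In this range the two theorems place the onset of benign overfitting at $\gamma H^2=n^2$, up to logarithms.

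\section{Proof of the main theorem}
\label{sec:proof}

\subsection{Notation and outline.}
We draw $2n$ i.i.d.\ pairs $(x_i,y_i)$ and an independent uniform permutation $\pi$ of their indices. Put $S_t\triangleq\{\pi(1),\dots,\pi(t)\}$. The training set is indexed by $S_n$, and its complement $S'$ serves as a test set. Write $f(X)\triangleq(f(x_i))_{i\le2n}$. For $F\in\R^{2n}$ define
\[
R'(F)\triangleq\frac1n\sum_{i\in S'}(y_i-\clip F_i)^2,\qquad
\mathcal E(F)\triangleq\frac1n\sum_{i\in S'}(f^*(x_i)-\clip F_i)^2 .
\]
Let $\nu$ and $\nu'$ be the averages of $\xi_i^2$ over $S_n$ and $S'$. We say that $F$ \emph{fits} an index set $\mathcal I$ if $\clip F_i=y_i$ for all $i\in\mathcal I$.

A matrix $K$ is \emph{admissible} if it is positive semidefinite with diagonal entries at most one. We put
\[
\|u\|_K\triangleq\sup\{z\cdot u: z^\top Kz\le1\}.
\]
Then $|u_i|\le\|u\|_K$, and $\|u\|_K^2=u^\top K^{-1}u$ when $K$ is invertible.

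Lemma~\ref{lem:red} replaces the class of all Kafnets by $e^{o(n)}$ shifted Hilbert norms, with no increase in norm. Lemma~\ref{lem:one} proves the desired inequality for one such norm, with a failure probability small enough for a union bound. We then combine the two.

\subsection{Two intermediate results.}

\begin{lemma}
\label{lem:red}
Let $b=1/(20V)$ and let $n$ be large in terms of $V$. Given $x_1,\dots,x_{2n}$, there is a set $\mathcal P$ of at most $\exp(n^{1-b})$ pairs $(\phi,K)$, with $\phi\in\R^{2n}$ and $K$ admissible, that has the following property. Each Kafnet with $\|f\|^2\le2n$ satisfies, for some $(\phi,K)\in\mathcal P$,
\[
f(X)=\phi+h+q,\qquad \|h\|_K\le\|f\|,\qquad |q|^2\le n^{1-b}.
\]
\end{lemma}

\begin{proof}
By rescaling the $g_j$ we may assume $\gamma=1$. An \emph{atom} is a vector $u=(a(g(x_i)))_i$ with $g\in\mathcal G$ and $\|a\|_{\mathcal H_1}\le1$. Its entries lie in $[-1,1]$.

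\emph{Step 1: all atoms are close to one small subspace.}
Apply F1 to the sets $\{i:g(x_i)>s\}$ with $\varepsilon=n^{-1/(4V)}$. Let $\mathcal L\subset\R^{2n}$ be the span of the indicators of the resulting subfamily. Then $\dim\mathcal L\le\sqrt n$, and the indicator of each set $\{i:g(x_i)>s\}$ is within $\sqrt{2n\varepsilon}$ of $\mathcal L$.

The Fourier transform of $e^{-s^2}$ is $\sqrt\pi e^{-\omega^2/4}$. Hence $\|a\|_{\mathcal H_1}\le1$ gives $\int a^2\le\sqrt\pi$ and $\int(a')^2\le4\sqrt\pi/e$, so $\int|aa'|\le3$. The function $a_\lambda\triangleq\operatorname{sign}(a)(|a|-\lambda)_+$ has compact support and satisfies
\[
|a-a_\lambda|\le\lambda,\qquad \int|a_\lambda'|\le\frac3\lambda,\qquad
a_\lambda(g(x))=\int a_\lambda'(s)\,\mathbf 1\{g(x)>s\}\,ds .
\]
With $\lambda=\varepsilon^{1/4}$, every atom therefore obeys
\[
\operatorname{dist}(u,\mathcal L)^2\le2n\,(\lambda+3\sqrt\varepsilon/\lambda)^2=32\,n^{1-1/(8V)} .
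\]

\emph{Step 2: few neurons suffice outside this subspace.}
Write $f(X)=\|f\|\,\E u$, where $u$ is the normalized $j$th neuron with probability $\|a_j\|_{\mathcal H_1}/\|f\|$. Take $M=\lceil n^{1-1/(16V)}\rceil$ independent copies $u_1,\dots,u_M$, and put $h_0=\frac{\|f\|}M\sum_lu_l$. By independence,
\[
\E\operatorname{dist}(f(X)-h_0,\mathcal L)^2\le\frac{2n\cdot32\,n^{1-1/(8V)}}M\le64\,n^{1-1/(16V)} .
\]
Fix a realization meeting this bound. The projection of $f(X)-h_0$ onto $\mathcal L$ has length at most $4n$. It is within distance $1$ of a point $\phi$ in a fixed net of size at most $(1+8n)^{\sqrt n}$.

\emph{Step 3: few kernel matrices suffice.}
Let $K_g$ have entries $\exp(-(g(x_i)-g(x_k))^2)$. Whether such an entry is below $j/n^2$, for $j=1,\dots,n^2$, is decided by inequalities of the form $g(x_i)-g(x_k)>s$. There are at most $4n^4$ of them in total, so by F1 they show at most $(4n^4+1)^V$ patterns. Choose one representative $\tilde g$ for each pattern.

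The entries of $K_g-K_{\tilde g}$ are at most $n^{-2}$ in absolute value. Hence, in operator norm,
\[
\|K_g^{1/2}-K_{\tilde g}^{1/2}\|\le\|K_g-K_{\tilde g}\|^{1/2}\le\sqrt{2/n}.
\]
Each sampled atom has the form $u_l=K_{g_l}^{1/2}v_l$ with $|v_l|\le1$. Put
\[
h\triangleq\frac{\|f\|}M\sum_lK_{\tilde g_l}^{1/2}v_l,\qquad K\triangleq\frac1M\sum_lK_{\tilde g_l}.
\]
Then $|h-h_0|\le2$. Concavity of the square root gives $z\cdot h\le\|f\|\sqrt{z^\top Kz}$ for all $z$, that is, $\|h\|_K\le\|f\|$.

The remainder has $|q|\le8n^{1/2-1/(32V)}+3$. The logarithm of the number of pairs is at most $MV\log(4n^4+1)+\sqrt n\log(1+8n)$. Both bounds are as claimed for large $n$.
\end{proof}

\begin{lemma}
\label{lem:one}
Condition on $x_1,\dots,x_{2n}$. Fix $\phi\in\R^{2n}$, an invertible admissible $K$, and $\zeta\in[1/n,1]$. With probability at least $1-5n^3e^{-\zeta^2n/32}$, every $F$ that fits $S_n$ satisfies
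\[
\delta\triangleq\frac{\|F-\phi\|_K^2}n-\nu+2\zeta\ \ge\ \zeta,\qquad R'(F)-\nu'\le307\,\delta^{1/5}.
\]
\end{lemma}

\begin{proof}
The vectors that fit an index set $\mathcal I$ form a nonempty closed convex set. Let $F^{\mathcal I}$ be the projection of $\phi$ onto it in the norm $\|\cdot\|_K$, and write $F^t\triangleq F^{S_t}$. Every $F$ that fits $S_t$ obeys the projection inequality
\begin{equation}
\|F-F^t\|_K^2\le\|F-\phi\|_K^2-\|F^t-\phi\|_K^2 .
\label{eq:proj}
\end{equation}

\emph{Step 1: each prediction error increases the norm.}
Apply \eqref{eq:proj} to $F^s$ and $F^{s-1}$, and look at the coordinate $i=\pi(s)$. This gives
\[
\|F^s-\phi\|_K^2-\|F^{s-1}-\phi\|_K^2\ge(F_i^s-F_i^{s-1})^2\ge(y_i-\clip F_i^{s-1})^2 .
\]
The variable $(y_i-\clip F_i^{s-1})^2-\xi_i^2$ lies in $[-4,4]$. Given the first $s-1$ indices and their labels, its mean is the average of $(f^*(x_k)-\clip F_k^{s-1})^2$ over $k\notin S_{s-1}$. This average is at least $\mathcal E(F^{s-1})/2$. By Azuma's inequality, for all $t\le n$,
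\begin{equation}
\|F^t-\phi\|_K^2\ge\sum_{i\in S_t}\xi_i^2+\frac12\sum_{s<t}\mathcal E(F^s)-\zeta n .
\label{eq:grow}
\end{equation}
Given $\pi$, the vector $F^t$ is independent of the labels in $S'$. By Hoeffding's inequality, for all $t<n$,
\begin{equation}
R'(F^t)-\nu'\le\mathcal E(F^t)+\zeta .
\label{eq:ghost}
\end{equation}
Each of \eqref{eq:grow} and \eqref{eq:ghost} fails with probability at most $ne^{-\zeta^2n/32}$.

\emph{Step 2: a cover for small perturbations.}
For $\rho\in\{1,\frac12,\dots,\frac1n\}$ let
\[
\mathcal U_\rho\triangleq\Big\{\rho Kz:\ z\in\mathbb Z^{2n},\ \textstyle\sum_i|z_i|\le\rho^2n\Big\}.
\]
Every $u$ with $\|u\|_K^2\le\rho^4n$ is within $\rho$ of a member of $\mathcal U_\rho$ in every coordinate. Indeed, as long as some $|u_i|>\rho$, subtract from $u$ the $i$th column of $K$ times $\rho\operatorname{sign}(u_i)$. Each subtraction lowers $\|u\|_K^2$ by at least $2\rho|u_i|-\rho^2>\rho^2$, so the process stops within $\rho^2n$ steps.

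We have $\binom{N+L}L=\sum_k\binom Nk\binom Lk\le e^{2\sqrt{NL}}$. Taking $N=4n$ and $L=\lfloor\rho^2n\rfloor$ gives $|\mathcal U_\rho|\le e^{4\rho n}$.

\emph{Step 3: a harmful perturbation is visible on the training set.}
Condition on all $2n$ labels. For $v\in\mathcal U_\rho$ and an index set $\mathcal I$, define
\begin{align*}
\mathcal T&\triangleq\{i:v_i>\rho,\ y_i<1\}\cup\{i:v_i<-\rho,\ y_i>-1\},\\
\mathcal B(\mathcal I)&\triangleq\big\{i\in\mathcal T:|y_i-\clip(F_i^{\mathcal I\setminus\mathcal T}+v_i)|>\rho\big\}.
\end{align*}
The set $\mathcal B(\mathcal I)$ lies inside $\mathcal T$, but it depends only on the part of $\mathcal I$ outside $\mathcal T$.

Let $n/2\le t<n$. Suppose first that $\mathcal I$ contains each index independently with probability $t/(2n)\ge1/4$. Conditioning on $\mathcal I\setminus\mathcal T$, we see that
\[
\mathbb P\big(\mathcal B(\mathcal I)\cap\mathcal I=\emptyset,\ |\mathcal B(\mathcal I)|\ge k\big)\le e^{-k/4}.
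\]
Given $|\mathcal I|=t$, the set $\mathcal I$ has the law of $S_t$. This event has probability at least $1/(2n+1)$, because $t$ is the mode of $|\mathcal I|$. A union bound now shows that, except with probability $n^2(2n+1)e^{-\zeta n}$, for all $\rho$, $v$ and $t$,
\begin{equation}
\mathcal B(S_t)\cap S_t=\emptyset\quad\Longrightarrow\quad|\mathcal B(S_t)|\le(16\rho+4\zeta)\,n .
\label{eq:bad}
\end{equation}

\emph{Step 4: conclusion.}
Assume \eqref{eq:grow}--\eqref{eq:bad}, and let $F$ fit $S_n$. Since $\|F-\phi\|_K\ge\|F^n-\phi\|_K$, inequality \eqref{eq:grow} gives
\[
\delta\ge\zeta+\frac1{2n}\sum_{s<n}\mathcal E(F^s).
\]
This proves the first claim. For the second we may assume $\delta\le2^{-5}$, since $R'\le4$.

Let $k=\lceil\delta^{4/5}n\rceil\le2\delta^{4/5}n\le n/2$. Some $t\in[n-k,n-1]$ has $\mathcal E(F^t)\le2\delta^{1/5}$. By \eqref{eq:proj} and \eqref{eq:grow}, the vector $u\triangleq F-F^t$ satisfies
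\[
\|u\|_K^2\le\delta n+4k\le9\delta^{4/5}n .
\]
Choose $\rho\in[2\delta^{1/5},4\delta^{1/5}]$ from the list in Step 2. Then there is $v\in\mathcal U_\rho$ with $|u_i-v_i|\le\rho$ for all $i$.

Consider $i\in S_t\cap\mathcal T$, say with $v_i>\rho$ and $y_i<1$. Then $F_i^t<F_i$, and both numbers are clipped to $y_i$. This forces $y_i=-1$ and $F_i^t<-1$, so the $i$th constraint is inactive at $F^t$. The other case is symmetric. Removing inactive constraints does not change a convex projection, so
\[
F^t=F^{S_t\setminus\mathcal T}.
\]
As $F$ fits $S_t$ and differs from $F^t+v$ by at most $\rho$ in each coordinate, the set $\mathcal B(S_t)$ misses $S_t$. Thus \eqref{eq:bad} applies.

Next, every $i\notin\mathcal B(S_t)$ satisfies
\[
|y_i-\clip F_i|\le|y_i-\clip F_i^t|+2\rho .
\]
For $i\in\mathcal T$ the left side is at most $2\rho$. For $i\notin\mathcal T$, either $|u_i|\le2\rho$, or $y_i=\pm1$ and $u_i$ has the sign of $y_i$. Hence, outside $\mathcal B(S_t)$, the squared error of $F$ exceeds that of $F^t$ by at most $8\rho$. Using \eqref{eq:ghost} and \eqref{eq:bad}, we obtain
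\[
R'(F)-\nu'\le2\delta^{1/5}+\zeta+8\rho+4(16\rho+4\zeta)\le307\,\delta^{1/5}. \qedhere
\]
\end{proof}

\subsection{From one kernel to all networks.}
Set $\zeta=n^{-b/3}$. For each $(\phi,K)\in\mathcal P$ and all integers $1\le A_1,A_2\le n$, apply Lemma~\ref{lem:one} to $\phi$ and
\[
K'\triangleq\frac{A_1K+A_2I}{A_1+A_2}.
\]
This is legitimate because $\mathcal P$ depends only on the inputs. We also require $\nu\ge R^*-\zeta$ and $\nu'\le R^*+\zeta$. For large $n$, the total failure probability is at most
\[
5n^5\exp\big(n^{1-b}-n^{1-2b/3}/32\big)+2e^{-\zeta^2n/8}\le\tfrac12e^{-\sqrt n}.
\]

Suppose that no failure occurs, and let $J(f)^2\le2$. Decompose $f(X)=\phi+h+q$ as in Lemma~\ref{lem:red}. There is a vector $r$ supported on $S_n$, with $|r|\le\sqrt{nR_S(f)}+|q|$, such that $F\triangleq\phi+h+r$ fits $S_n$. Take $A_1=\lfloor\|f\|\rfloor+1$ and $A_2=\lfloor|r|\rfloor+1$. For all $z$, concavity gives
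\[
z\cdot(h+r)\le A_1\sqrt{z^\top Kz}+A_2|z|\le(A_1+A_2)\sqrt{z^\top K'z}.
\]
Therefore $\|F-\phi\|_{K'}\le A_1+A_2\le\sqrt n\,(J(f)+\zeta)$, and $\|F-\phi\|_{K'}^2/n\le J(f)^2+4\zeta$. On $S'$ we have $F=f(X)-q$, so $R'(f(X))\le R'(F)+4\zeta$. With $\delta_f\triangleq J(f)^2-R^*+7\zeta$, Lemma~\ref{lem:one} yields
\begin{equation}
\delta_f\ge\zeta,\qquad R'(f(X))-R^*\le312\,\delta_f^{1/5}.
\label{eq:double}
\end{equation}

It remains to remove the test set. Call a training set bad if some Kafnet with $J(f)^2\le2$ has $\delta_f<\zeta$ or $R(f)-R^*>313\,\delta_f^{1/5}$. Given a bad training set, fix such an $f$. The test set is independent of it, so $R'(f(X))\ge R(f)-\zeta$ with probability at least $1/2$. In that case \eqref{eq:double} fails. Bad training sets thus have probability at most $e^{-\sqrt n}$.

Since $7\zeta\le n^{-1/(100V)}$ for large $n$, this proves \eqref{eq:main} with $c=313^{-5}$ when $J(f)^2\le2$. When $J(f)^2>2$ the inequality is trivial, because its left side is at most $2$. \hfill$\square$

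\section{Proofs of the remaining results}
\label{sec:rest}

\subsection{Universal consistency (Corollary~\ref{cor}).}
By Theorem~\ref{th:main} and the Borel--Cantelli lemma, \eqref{eq:main} holds almost surely for all large $n$. This gives $\liminf N_n^2/n\ge R^*$. It remains to prove that $N_n^2/n$ and $J(f_n)^2$ have upper limit at most $R^*$.

Let $\Phi$ be an injective map computed by the lower layers. It is continuous, so $f^*$ is a Borel function of $\Phi(x)$. By F5, for each $\varepsilon>0$ there is a Kafnet $f_0$ built on $\Phi$ with $\E(y-f_0(x))^2\le R^*+\varepsilon$. Let $r_i=y_i-f_0(x_i)$ and $s_n=|r|/\sqrt n$. Almost surely, $\lim s_n^2\le R^*+\varepsilon$.

The points $\Phi(x_i)$ are almost surely distinct, so some $g=w\cdot\Phi$ separates them. As $\tau\to\infty$, the kernel matrix of the numbers $\tau g(x_i)$ tends to $I$. Hence a single neuron $f_1$ can interpolate $r$ with norm arbitrarily close to $|r|$. It follows that $N_n\le\|f_0\|+\sqrt n\,s_n$. This proves the limit of $N_n^2/n$ and case 1).

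For case 2), put $\Lambda=n\lambda_n$. The Cauchy--Schwarz inequality gives
\[
J(f)^2\le(1+1/\Lambda)\big(R_S(f)+\lambda_n\|f\|^2\big).
\]
Testing with $f_0+f_1/(1+\Lambda)$, the infimum of the right side is at most
\[
\frac{\Lambda s_n^2}{1+\Lambda}+(1+\Lambda)\Big(\frac{\|f_0\|}{\sqrt n}+\frac{s_n}{1+\Lambda}\Big)^2
=s_n^2+\frac{2s_n\|f_0\|}{\sqrt n}+\Big(\frac1n+\lambda_n\Big)\|f_0\|^2 .
\]
Its upper limit is at most $R^*+\varepsilon$. \hfill$\square$

\subsection{Training without early stopping (Theorem~\ref{th:sgd}).}
Vectors and matrices are now indexed by the $n$ training points. Put $\theta=\sqrt{\pi/(2\gamma)}/\Delta$ and
\[
\psi(x)\triangleq(H\theta)^{-1/2}\big(\kappa(w_j\cdot x,d_k)\big)_{j,k}.
\]
The network is $f(x)=v\cdot\psi(x)$ with $v=\sqrt{H\theta}\,\alpha$, and the algorithm is SGD on $v$ with a step size $\mu\le1/n$.

We have $\kappa(s,d)\kappa(s',d)=e^{-\gamma(s-s')^2/2}e^{-2\gamma(d-(s+s')/2)^2}$. By Poisson summation, the last factor sums over $d\in\Delta\mathbb Z$ to $\theta(1+\mathcal O(e^{-\pi^2/(2\gamma\Delta^2)}))$. For $|s|,|s'|\le1$, the terms with $|d|>2$ contribute $\mathcal O(\theta e^{-\gamma})$. So, uniformly on the unit ball,
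\begin{equation}
\psi(x)\cdot\psi(x')=k(x,x')+\mathcal O(n^{-4}),\qquad
k(x,x')\triangleq\frac1H\sum_je^{-\gamma(w_j\cdot(x-x'))^2/2}.
\label{eq:ker}
\end{equation}
Let $K_w$ have entries $e^{-\gamma(w\cdot(x_i-x_l))^2/2}$. Put $K=\frac1H\sum_jK_{w_j}$ and $\bar K=\E_wK_w$, and let $G$ be the Gram matrix of the $\psi(x_i)$. The estimates in the first two steps hold with probability tending to one.

\emph{Step 1: lower bounds on the matrices.}
Choose $r_n=o(n^{-2/m})$ with $\gamma r_n^2/\log n\to\infty$. The inputs are $r_n$-separated, except with probability $\mathcal O(n^2r_n^m)$. By rotation invariance, $\bar K$ is the mean of the positive semidefinite matrices $(e^{-\gamma\tau^2|x_i-x_l|^2/2})_{i,l}$, where $\tau$ is the first coordinate of $w$. For a set of $\tau$ of probability $1-o(1)$, their off-diagonal entries are at most $n^{-2}$. Hence $\bar K\succeq(1-o(1))I$.

By F2 and $\gamma\le n^2/\log^2n$, every slab of width $\gamma^{-1/2}$ contains $\mathcal O(n/\sqrt\gamma)$ inputs. Summing along rows gives $\|K_w\|\in\mathcal O(n/\sqrt\gamma)$ for all unit $w$. Apply F4 to $\bar K^{-1/2}K_{w_j}\bar K^{-1/2}$. Condition 1) yields $K\succeq(1-o(1))\bar K$, and by \eqref{eq:ker} the same holds for $G$. In particular $G\succeq I/2$, and the entries of $G$ lie in $[0,2]$.

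\emph{Step 2: the cost of interpolation.}
The entries of $\bar K$ are $\int e^{\mathrm i\omega\cdot(x_i-x_l)}\chi(\omega)\,d\omega$, where
\[
\chi(\omega)=c_m\gamma^{-1/2}|\omega|^{1-m}e^{-|\omega|^2/(2\gamma)}
\]
is the density of $w$ times an independent $\mathcal N(0,\gamma)$ variable. Let $f_0(x)=\int e^{\mathrm i\omega\cdot x}\varphi(\omega)\,d\omega$ be real, with $\varphi$ bounded and compactly supported. By the Cauchy--Schwarz inequality,
\[
\|f_0(X)\|_{\bar K}^2\le\int|\varphi|^2/\chi\in\mathcal O(\sqrt\gamma),
\]
which is $o(n)$. Thus $\|y\|_{\bar K}\le o(\sqrt n)+(1+o(1))|y-f_0(X)|$. Such functions $f_0$ approximate $f^*$ in $L^2(p)$, because the density is bounded. We conclude that
\begin{equation}
y^\top G^{-1}y\le n\,(R^*+o(1)).
\label{eq:cost}
\end{equation}

\emph{Step 3: the limit of SGD.}
Fix the data and the weights. For the squared loss, let $v^*$ be the shortest solution of $v\cdot\psi(x_i)=y_i$. A step on example $i$ lowers $|v-v^*|^2$ by at least $\mu((v-v^*)\cdot\psi(x_i))^2$. As $v-v^*$ stays in the span of the $\psi(x_i)$, its mean square contracts by the factor $1-\mu/(2n)$. So $v_T\to v^*$ almost surely.

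For the cross-entropy, put $z_i=y_i\psi(x_i)$ and let $v^*$ be the shortest solution of $v\cdot z_i\ge1$. We claim that $v_T/\log T\to v^*$ almost surely. Results of this kind are known \cite{nss}; we give an argument for our setting. Write $\ell_i(v)=\log(1+e^{-v\cdot z_i})$ and $L=\sum_i\ell_i$. A step on example $i$ is $v^+=v+\mu\sigma_iz_i$, where $\sigma_i=1/(1+e^{v\cdot z_i})\le\min\{1,\ell_i(v)\}$. By convexity, for every $u$,
\begin{equation}
|v^+-u|^2\le|v-u|^2+2\mu\,\ell_i(u)-\mu\,\ell_i(v).
\label{eq:reg}
\end{equation}
Taking $u=v^*\log T$ gives $\sum_{t<T}\E L(v_t)\in\mathcal O(\log^2T)$. The logistic loss has second derivative at most $1/4$, so the bounds on $G$ give
\[
\E[L(v^+)\mid v]\le L(v)+\Big(\frac{\mu^2}2-\frac\mu{2n}\Big)\sum_i\sigma_i^2\le L(v).
\]
Thus $L(v_t)$ is a nonnegative supermartingale with mean $\mathcal O(t^{-1}\log^2t)$. Fix $\varepsilon\in(0,1)$. The maximal inequality at dyadic times and the Borel--Cantelli lemma give $L(v_t)\in\mathcal O(t^{-1+\varepsilon/2})$ almost surely. Hence, eventually, $v_t\cdot z_i\ge(1-\varepsilon)\log t$ for all $i$.

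By the optimality conditions, $v^*$ is a nonnegative combination of the $z_i$ whose coefficients sum to $|v^*|^2$. So eventually $v_t\cdot v^*\ge(1-\varepsilon)|v^*|^2\log t$. Put $u_t=(1+\varepsilon)v^*\log t$. By \eqref{eq:reg}, for large $t$,
\begin{align*}
|v_{t+1}-u_{t+1}|^2-|v_t-u_t|^2
&\le2\mu t^{-1-\varepsilon}+(u_{t+1}-u_t)\cdot(u_{t+1}+u_t-2v_{t+1})\\
&\le2\mu t^{-1-\varepsilon}+8\varepsilon|v^*|^2\,t^{-1}\log(t+1).
\end{align*}
Summing gives $\limsup_T|v_T/\log T-v^*|\le(\varepsilon+2\sqrt\varepsilon)|v^*|$, which proves the claim.

\emph{Step 4: application of the main theorem.}
For both losses, $f_\infty=v^*\cdot\psi$ has $R_S(f_\infty)=0$. Also $v^*=\sum_i\beta_i\psi(x_i)$ for some $\beta$ with $\beta^\top G\beta\le y^\top G^{-1}y$. In particular $\sum_i|\beta_i|\in\mathcal O(n)$.

The function $\tilde f=\sum_i\beta_ik(\cdot,x_i)$ is a Kafnet with kernel parameter $\gamma/2$. By \eqref{eq:ker} it differs from $f_\infty$ by $\mathcal O(n^{-3})$ on the unit ball. By \eqref{eq:ker} and \eqref{eq:cost},
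\[
\|\tilde f\|^2=\Big(\frac1H\sum_j\sqrt{\beta^\top K_{w_j}\beta}\Big)^2\le\beta^\top K\beta\le n\,(R^*+o(1)).
\]
Hence $J(\tilde f)^2\le R^*+o(1)$, and Theorem~\ref{th:main} completes the proof. \hfill$\square$

\subsection{Below the threshold (Theorem~\ref{th:low}).}

\emph{Step 1: reduction to linear spaces.}
Each $a\in\mathcal H_\gamma$ extends to an entire function with $|a(s+\mathrm i\tau)|\le\|a\|_{\mathcal H_\gamma}e^{2\gamma\tau^2}$. On the real line, $|a'|\le\sqrt{2\gamma}\,\|a\|_{\mathcal H_\gamma}$. Replace each $w_j$ by a point of an $n^{-A-2}$-net of the unit ball, and apply F6 with $\tau=\sqrt{\log n/\gamma}$. This approximates $f$, within $\mathcal O(1/n)$ on the unit ball, by a sum $\tilde f$ of $H$ polynomials of degree $\mathcal O(\sqrt{\gamma\log n})$ in the rounded projections.

Let $U=\{x:|f^*(x)|<1\}$, and note that the noise vanishes almost surely outside $U$. The function $h=(\tilde f-f^*)\mathbf 1_U$ belongs to one of $e^{\mathcal O(H\log n)}=e^{o(n)}$ fixed linear spaces. Each has dimension at most $C_0n$, with $C_0$ independent of $n$.

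With $C$ as in F3, choose an integer $M$ such that $C\sqrt{C_0/M}\le R^*/4$. Set $\rho=R^*/(8M)$ and $\varepsilon=R^*/32$, and choose $\eta>0$ with $2\eta^{\varepsilon/M}\le e^{-M}$. For one of these spaces $\mathcal L$, let $\Omega_{\mathcal L}$ be the event that some $h\in\mathcal L$ satisfies
\begin{equation}
\xi_ih(x_i)\ge\xi_i^2-\rho|\xi_i|\quad\text{for all }i,\qquad p(|h|>\rho)\le\eta .
\label{eq:spike}
\end{equation}

For large $n$, $R_S(f)=0$ implies the first condition. Also, wherever $|h|>\rho$ we have
\[
|\clip f-f^*|\ge\min\{\rho/2,\,1-|f^*|\}>0 .
\]
So there is $c_0>0$, depending only on $p$, $\rho$ and $\eta$, such that $R(f)<R^*+c_0$ implies the second condition. It now suffices to show that $\mathbb P(\Omega_{\mathcal L})$ is exponentially small in $n$, uniformly in $\mathcal L$.

\emph{Step 2: adding up benign fits.}
Draw $M$ independent training sets. Suppose that $\Omega_{\mathcal L}$ holds for all of them, with witnesses $h_1,\dots,h_M$, each chosen from its own set. For $l\ne l'$, the function $h_l$ is independent of set $l'$. The probability that $|h_l|>\rho$ at more than $\varepsilon n/M$ points of that set is therefore at most $2^n\eta^{\varepsilon n/M}\le e^{-Mn}$.

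If this happens for no pair, then $h=\sum_lh_l\in\mathcal L$ satisfies $\xi_i[h](x_i)\ge\xi_i^2-2M\rho$ at all but $\varepsilon Mn$ of the $Mn$ points, by \eqref{eq:spike}. The quantity $\xi_i[h](x_i)-\xi_i^2$ always lies in $[-8,1]$. Hence
\[
Z\triangleq\sup_{h\in\mathcal L}\frac1{Mn}\sum_{i=1}^{Mn}\big(\xi_i[h](x_i)-\xi_i^2\big)\ge-2M\rho-8\varepsilon=-\frac{R^*}2 .
\]
On the other hand, F3 gives $\E Z\le-3R^*/4$. By McDiarmid's inequality, $Z\ge-R^*/2$ has probability at most $e^{-c_1Mn}$, where $c_1=(R^*)^2/648$. Therefore
\[
\mathbb P(\Omega_{\mathcal L})^M\le M^2e^{-Mn}+e^{-c_1Mn},
\]
and $\mathbb P(\Omega_{\mathcal L})\le3e^{-c_1n}$. A union bound over the $e^{o(n)}$ spaces finishes the proof. \hfill$\square$

\section{Conclusions and discussion}
\label{sec:con}

Learned activation functions do not need early stopping or a tuned penalty to generalize. Any Kafnet that fits the data with nearly minimal activation norm is consistent, whatever features it has learned. With bounded weights, benign overfitting becomes possible when $\gamma H^2$ reaches about $n^2$.

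The results have three limitations. First, the remainder in \eqref{eq:main} decays slowly and the inequality involves $R^*$, so it is an asymptotic statement about the clipped risk and not a numerical certificate. Second, Theorem~\ref{th:low} concerns the risk $R$, and does not exclude a consistent sign below the threshold. Third, Theorem~\ref{th:sgd} trains only the activations. Since Theorem~\ref{th:main} is uniform over the weights, an extension to joint training reduces to a question of optimization, which we leave open: whether SGD on all parameters reaches $J(f)^2\le R^*+o(1)$.

\end{document}
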